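# A short proof of consistency for penalized basis selection among finitely many log-density models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density is estimated by expanding its logarithm in bounded basis functions, and the number of functions is chosen by penalized likelihood. We give a short proof of the strong and weak consistency theorems of Dias and Garcia, for any finite list of candidate models of which at least one contains the true density. One application of the bound $\log x\le x-1$ yields an inequality that excludes underestimation, excludes overestimation and shows that the maximum likelihood estimates exist. Hoeffding's inequality then gives both theorems. An example shows that the conclusions can fail for an infinite list.

JEL classification: C14

Keywords: density estimation; exponential families; information criteria; order selection.

## 1 Introduction

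Let $X_1,X_2,\ldots$ be independent observations with density $f$ on a compact set $\mathcal X\subset\mathbb R$. Consider models of the form $e^S/\int e^S$, where $S$ is a combination of $\ell$ bounded basis functions, and let $K$ be the smallest $\ell$ whose model contains $f$. Dias and Garcia (2007) estimate $K$ by maximizing the log-likelihood minus a penalty $c_n\ell$, with $c_n/n\to0$. Their main theorems state that the estimator is strongly consistent if $c_n/\sqrt n\to\infty$ and weakly consistent if $c_n\to\infty$. Their argument uses the convergence of the fitted coefficients in each model, asymptotic normality, and the chi-square limit of the likelihood ratio.

Results of this type have a long history; see Hannan and Quinn (1979) for autoregressions, Haughton (1988) for exponential families, and Nishii (1988) and Sin and White (1996) for general parametric models. The classical proof locates the maximum likelihood estimate near the true parameter and expands the likelihood to second order there. A separate argument handles the models that do not contain $f$. Concavity shortens the localization, as in Hjort and Pollard (1993), but a local quadratic estimate is still needed. Yang, Song and Zhang (2019) treat generalized linear models through an iterated logarithm law for the estimate. More general approaches use bracketing entropy (Gassiat and van Handel, 2013) or limit theorems from stochastic programming (Nguyen, 2024).

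The proof given here needs no expansion of the likelihood, no convergence of fitted coefficients and no limit distribution. We replace the empirical measure by a density $f(1+h_n)$ that gives the same mean to every basis function. The bound $\log x\le x-1$ then gives inequality (A.3), which holds for all candidate densities at once and contains a free vector $w$. One choice of $w$ deals with $\ell<K$, and $w=0$ deals with $\ell>K$.

The ingredients are classical. The function $1+h_n$ is a projection estimate in the sense of Čencov (1962), and $n\|h_n\|^2$ is the smooth test statistic of Neyman (1937). Bounding a likelihood by means of a density with matching moments is the easy half of the duality between maximum likelihood and minimum information (see Csiszár, 1975). We combine it with the familiar bound of the Kullback-Leibler distance by the chi-square distance. The closest earlier estimates known to us are the finite-sample bounds for exponential families in terms of empirical coefficients due to Barron and Sheu (1991) and Inglot and Ledwina (1996). Part (b) of Lemma A.1 is a bound of that kind, and we claim no priority for it. Our contribution is to reduce the whole consistency proof to (A.3).

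The range of $\ell$ deserves comment. Dias and Garcia do not display one. Their consistency proofs compare $K$ with one fixed competitor at a time, which gives the conclusion for a finite list of candidates. We state this restriction explicitly and allow the list to have any length. It cannot be dropped without further hypotheses, even for nested spaces of smooth functions.

Section 2 fixes the notation and states the classical facts that we use. Section 3 contains the consistency theorems, and Section 4 the error bounds that come with their proof. Section 5 gives the example with an infinite list. All proofs are in the Appendix.

## 2 Previous results

Let $\mathcal H_1,\ldots,\mathcal H_L$ be finite-dimensional linear spaces of bounded measurable functions on $\mathcal X$. They need not be nested, so spline spaces whose knots change with $\ell$ are allowed. Adding a constant to $S$ does not change $e^S/\int e^S$, so we may assume that each $\mathcal H_\ell$ contains the constants. The $\ell$-th model is then

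$$\mathcal F_\ell=\Big\{g>0:\ \log g\in\mathcal H_\ell,\ \int_{\mathcal X} g=1\Big\}.$$

The models of Dias and Garcia are obtained by letting $\mathcal H_\ell$ consist of the functions $c+\sum_{j=1}^{\ell}\theta_jM_j$, where the $M_j$ are their basis functions and $\sum_j\theta_j=0$. No bound is placed on the coefficients.

We assume that $f$ belongs to at least one model, and put

$$K=\min\{\ell: f\in\mathcal F_\ell\}.$$

The proxy of the Kullback-Leibler distance is

$$Z_n(\ell)=\sup_{g\in\mathcal F_\ell}\frac1n\sum_{i=1}^n\log g(X_i)\in(-\infty,\infty].\tag{2.1}$$

It equals $n^{-1}\sum_i\log\hat f_\ell(X_i)$ whenever the maximum likelihood estimate $\hat f_\ell$ exists.

Apart from the Borel–Cantelli lemma, the theorems rely on one result from probability.

**Proposition 2.1** (Hoeffding, 1963) *If $Y_1,\ldots,Y_n$ are independent and identically distributed with $|Y_i|\le B$, then for $s>0$*

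$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nY_i-\mathbb EY_1\Big|\ge s\Big)\le2e^{-ns^2/(2B^2)}.$$

The next result is used only for the Remark in Section 3.

**Proposition 2.2** (Hartman and Wintner, 1941) *If $Y_1,Y_2,\ldots$ are independent and identically distributed with finite variance, then $\sum_{i\le n}(Y_i-\mathbb EY_1)=O(\sqrt{n\log\log n})$ almost surely.*

## 3 Main results

Given constants $c_n>0$, let

$$\mathrm{LP}(n,\ell)=nZ_n(\ell)-c_n\ell,\qquad \hat K=\arg\max_{1\le\ell\le L}\mathrm{LP}(n,\ell),\tag{3.1}$$

with ties broken by any measurable rule. The assumptions of Section 2 are in force here and in Section 4. In particular, $L$ is fixed and finite.

**Theorem 3.1** *If $c_n/n\to0$ and $c_n/\sqrt n\to\infty$, then almost surely $\hat K=K$ for all large $n$.*

**Theorem 3.2** *If $c_n/n\to0$ and $c_n\to\infty$, then $\mathbb P(\hat K=K)\to1$.*

**Remark:** The proof gives two further facts.

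(i) Almost surely, $\hat f_1,\ldots,\hat f_L$ all exist for large $n$. It therefore makes no difference whether $Z_n$ is defined by (2.1) or through the fitted densities.

(ii) In Theorem 3.1, the condition $c_n/\sqrt n\to\infty$ can be weakened to $c_n/\log\log n\to\infty$, which is the classical condition (see Nishii, 1988). In particular, BIC is strongly consistent for a finite list, contrary to the remark that follows Theorem 3.2 in Dias and Garcia (2007).

## 4 Rates of convergence

The same proof bounds the probability of error at a given sample size. Let $d$ be the dimension of $\mathcal H_1+\cdots+\mathcal H_L$.

**Theorem 4.1** *There are constants $\rho,\kappa>0$, depending only on $f$ and $\mathcal H_1,\ldots,\mathcal H_L$, such that whenever $Kc_n\le n\rho^2$,*

*(i) $\mathbb P(\hat K<K)\le2d\,e^{-\kappa\rho^2n}$;*

*(ii) $\mathbb P(\hat K\ne K)\le2d\,e^{-\kappa c_n}$.*

Dias and Garcia also state rates, with constants taken from limiting normal and chi-square laws. We make no claim about those particular bounds.

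## 5 An example with infinitely many candidates

The following example explains why the maximum in (3.1) is taken over a finite list. It plays no part in the proofs of the theorems.

**Proposition 5.1** *Let $f=1$ on $[0,1]$. There are nested spaces $\mathcal H_1\subset\mathcal H_2\subset\cdots$ of $C^\infty$ functions, with $\dim\mathcal H_\ell=\ell$ and $K=1$, such that almost surely:*

*(i) for every $n$ and every value of $c_n$, $\mathrm{LP}(n,\ell)\to\infty$ as $\ell\to\infty$;*

*(ii) for all large $n$, the estimate $\hat f_\ell$ exists for every $\ell$.*

By (i), $K$ never maximizes the criterion over all $\ell\ge1$. By (ii), discarding the models without a maximum likelihood estimate does not help.

## Appendix: Proofs

Write

$$Ev=\int vf,\qquad \bar v=\frac1n\sum_{i=1}^nv(X_i).$$

Give $V=\mathcal H_1+\cdots+\mathcal H_L$ the inner product $\langle u,v\rangle=E(uv)$ and the corresponding norm. Since $V$ is finite-dimensional, its elements of norm zero all vanish outside a single null set, which we remove from $\mathcal X$.

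Let $\phi_1,\ldots,\phi_d$ be an orthonormal basis of $V$, and put

$$B^2=\sup_{\mathcal X}\sum_{j=1}^d\phi_j^2<\infty,\qquad h_n=\sum_{j=1}^d(\bar\phi_j-E\phi_j)\,\phi_j .$$

For every $v\in V$,

$$|v|\le B\|v\|\qquad\text{and}\qquad\bar v=\langle1+h_n,v\rangle.\tag{A.1}$$

The first relation is the Cauchy–Schwarz inequality. The second is linear in $v$ and holds for each $\phi_j$.

If $\|h_n\|^2\ge x>0$, then $|\bar\phi_j-E\phi_j|\ge\sqrt{x/d}$ for some $j$. Proposition 2.1 therefore gives

$$\mathbb P(\|h_n\|^2\ge x)\le2d\,e^{-\kappa nx},\qquad\kappa=\frac1{2dB^2}.\tag{A.2}$$

**Lemma A.1** *There is a constant $\rho>0$, depending neither on $n$ nor on the sample, such that if $\|h_n\|\le\rho$ then all suprema in (2.1) are attained and*

*(a) $Z_n(\ell)\le Z_n(K)-\rho^2$ for $\ell<K$;*

*(b) $Z_n(\ell)\le Z_n(K)+\|h_n\|^2$ for $\ell>K$.*

**Proof.** For $\ell<K$ we have $\log f\in V\setminus\mathcal H_\ell$. Hence there is $w_\ell\in V$ orthogonal to $\mathcal H_\ell$ with $\langle w_\ell,\log f\rangle=-1$. Choose $\rho>0$ so small that $2B\rho<1$ and $5\rho\|w_\ell\|\le1$ for all $\ell<K$.

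For $y,z>0$, the bound $\log x\le x-1$ gives

$$z\log y=z\log\frac yz+z\log z\le(y-z)+z(z-1)=y-1+(z-1)^2 .$$

Let $\ell\le L$, $g\in\mathcal F_\ell$ and $u=\log(g/f)\in V$, and let $w\in V$ satisfy $\|w\|\le\rho$. Take $y=g/f$ and $z=1+h_n+w$; by (A.1), $z\ge1-2B\rho>0$. Apply $E$ to both sides. Since $Ey=1$ and $\langle1+h_n,u\rangle=\bar u$, we obtain

$$\boxed{\ \bar u\le\|h_n+w\|^2-\langle w,u\rangle.\ }\tag{A.3}$$

Because $f\in\mathcal F_K$, we also have $Z_n(\ell)\le Z_n(K)+\sup_{g\in\mathcal F_\ell}\bar u$. It remains to choose $w$.

For (a), take $w=5\rho^2w_\ell$. Then $\|w\|\le\rho$ and $\langle w,u\rangle=5\rho^2$, so $\bar u\le4\rho^2-5\rho^2=-\rho^2$.

For (b), take $w=0$.

For attainment, take $w=\rho u/\|u\|$ when $u\neq0$, which gives $\bar u\le4\rho^2-\rho\|u\|$. Thus a maximizing sequence for the linear function $u\mapsto\bar u$ on the closed set $\{u\in\mathcal H_\ell-\log f:\ Ee^u=1\}$ is bounded, and any of its limit points is a maximizer. ∎

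**Proof of Theorem 3.1.** Since $c_n/n\to0$, we may assume that $Kc_n\le n\rho^2$. Suppose that $n\|h_n\|^2<c_n$. Then $\|h_n\|\le\rho$, and Lemma A.1 gives

$$\mathrm{LP}(n,\ell)-\mathrm{LP}(n,K)\le
\begin{cases}-n\rho^2+(K-1)c_n<0,&\ell<K,\\[2pt] n\|h_n\|^2-c_n<0,&\ell>K.\end{cases}\tag{A.4}$$

Hence $\hat K=K$. By (A.2),

$$\mathbb P(\hat K\ne K)\le\mathbb P(n\|h_n\|^2\ge c_n)\le2d\,e^{-\kappa c_n}.\tag{A.5}$$

If $c_n/\sqrt n\to\infty$, the right side is summable, and the Borel–Cantelli lemma completes the proof. ∎

**Proof of Theorem 3.2.** The derivation of (A.5) for large $n$ used only $c_n/n\to0$. Its right side tends to zero when $c_n\to\infty$. ∎

This completes the proof of the main theorems. The remaining proofs concern the supplementary statements.

**Proof of the Remark.** (i) By (A.2) and the Borel–Cantelli lemma, almost surely $\|h_n\|\le\rho$ for all large $n$, so Lemma A.1 applies.

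(ii) Proposition 2.2, applied to each $\phi_j$, gives $n\|h_n\|^2=O(\log\log n)$ almost surely. Thus $n\|h_n\|^2<c_n$ for all large $n$, and (A.4) applies. ∎

**Proof of Theorem 4.1.** When $Kc_n\le n\rho^2$, the first line of (A.4) needs only $\|h_n\|\le\rho$. So (i) follows from (A.2) with $x=\rho^2$. Part (ii) is (A.5). ∎

**Proof of Proposition 5.1.** For $j\ge1$ put $\delta_j=\exp(-e^{3j^3})$. Choose a $C^\infty$ function $b_j$ supported in $(\delta_{j+1},\delta_j)$ whose range is $[-2^{j+1},2^{j+1}]$. Define

$$\psi_j(x)=x^j+b_j(x),\qquad\mathcal H_\ell=\operatorname{span}\{1,\psi_1,\ldots,\psi_{\ell-1}\}.$$

On $[\delta_1,1]$ the $\psi_j$ are monomials, so $\dim\mathcal H_\ell=\ell$. Clearly $K=1$. A basis normalized as in Dias and Garcia (2007) is $M_1=1$, $M_{j+1}=1+\psi_j-\int\psi_j$.

(i) Fix $n$ and a sample with all $X_i>0$. Write $q(x)=\prod_i(x-X_i)^2=\sum_{k=0}^{2n}q_kx^k$, and let

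$$S=-e^{2m^3}\sum_{k=0}^{2n}q_k\psi_{m+k}\in\mathcal H_{m+2n+1}.$$

On $[\delta_m,1]$ we have $S(x)=-e^{2m^3}x^mq(x)\le0$. In particular, $S(X_i)=0$ for all $i$ once $m$ is large. For large $m$, split $\int e^S$ into three parts.

- On $[0,\delta_m]$ we have $S\le C2^me^{2m^3}$ with $C$ independent of $m$. This part contributes at most $\exp(C2^me^{2m^3}-e^{3m^3})\le e^{-m^2}$.
- The points of $[\delta_m,1]$ within distance $e^{-m^2}$ of $\{0,X_1,\ldots,X_n\}$ contribute at most $(2n+1)e^{-m^2}$.
- At the remaining points, $S\le-e^{m^3-2nm^2}\le-m^2$. They contribute at most $e^{-m^2}$.

Hence, for all large $m$,

$$Z_n(m+2n+1)\ge\bar S-\log\int e^S\ge m^2-\log(2n+3).$$

The penalty is linear in $m$, so (i) follows.

(ii) Almost surely, for all large $n$ some $X_i$ with $i\le n$ exceeds $\delta_1$. The case $\ell=1$ is trivial. For $\ell\geq2$, let $S=\sum_{j=1}^{\ell-1}\theta_j\psi_j$ with $\theta\ne0$, and put $a=\max_j2^j|\theta_j|$. Then $\sum_j|\theta_j|<a$, so $S(X_i)<a$ for that observation.

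The $b_j$ have disjoint supports and some $\theta_jb_j$ takes the value $2a$, so $\max S>a$. Thus $\bar S<\max S$. Since $t^{-1}\log\int e^{tS}\to\max S$, it follows that

$$t\bar S-\log\int e^{tS}\to-\infty\qquad(t\to\infty).$$

The log-likelihood is continuous in $\theta$, concave by Hölder's inequality, and zero at $\theta=0$. The set where it is nonnegative is therefore closed and convex, contains $0$, and contains no ray from $0$. Such a set is compact, so the maximum is attained. ∎
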